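# The Price of an Unobserved Cost: Minimum Budget and Maximum Speed of a Gaussian Phased Release at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phased release exposes a new feature to a growing number of users while keeping the total harm, which is never observed, within a budget. Li, Mao and Bojinov gave a greedy Bayesian rule that overspends the budget with probability at most $\delta$. We determine how much any other design can improve on it as $\delta\to0$. We work in their conjugate Gaussian model with known variances, a fixed effect $\theta>0$, and at least $2z^4$ users per stage, where $z=\Phi^{-1}(1-\delta)$. When both arms have variance $\sigma^2$, the least budget that lets some design reach a 50% allocation with probability $1-\beta$ is
$$\frac{\sigma^2}{4\theta}\Big(z+\Phi^{-1}(1-\beta)+\gamma\,(4/z)^{1/3}+o(z^{-1/3})\Big)^2 .$$
Here $\gamma=0.99619\ldots$ is the expected maximum of Brownian motion with parabolic drift. We also solve the case of unequal variances, where the formula changes form once the control standard deviation exceeds twice that of the treatment. The greedy rule, with a horizon between $z^2$ and a fixed power of $z$, attains every term of these expansions. If the budget exceeds the minimum by a fixed factor, the least number of stages is governed by the escape time of a quadratic map, and with probability tending to one the rule is at most one stage slower.

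## 1 Introduction

Technology firms seldom give an update to all users at once. They run a sequence of randomized experiments and enlarge the treatment group until it holds half of the traffic. This is called the max-power stage. Small early stages limit the damage from a bad update, but they also delay a good one and may cause it to be abandoned.

Li, Mao and Bojinov [6] made this trade-off precise. The experimenter fixes a budget for the total treatment effect on the treated users, and a tolerance $\delta$ for the probability of ruin, meaning that the experiment ends over budget. The cost involves counterfactual outcomes, so the remaining budget is never known. Their algorithm, which we call the LMB rule, divides $\delta$ among the stages and makes each stage as large as its share allows. They prove that the rule controls ruin, but they do not compare it with the best possible design.

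There appears to be room for improvement. The rule is myopic. It also enforces the budget after every stage and on every history, although the constraint concerns only the final cost and is averaged over the prior. A competing design could run a temporary deficit and continue until it has probably earned the loss back.

This paper shows that, in the Gaussian model of [6] with a fixed positive effect, a large population and $\delta\to0$, these freedoms gain almost nothing. We first prove that every valid design, except with small probability, must stop short of one explicit barrier. The LMB rule proceeds whenever the data clear nearly the same barrier. This gives the best possible probability of reaching the max-power stage up to an error $o(z^{-1/3})$, and hence the minimum budget. That budget has order $\log(1/\delta)$, whereas order $\sqrt{\log(1/\delta)}$ would suffice if costs were observed. Finally, for budgets a fixed factor above the minimum, we find the least number of stages to within one.

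### 1.1 Literature review

The closest work is [6], from which we take the model, the constraint and the algorithm. Its Theorem 3.1 gives stage-wise conditions that are sufficient for ruin control, and our barrier is an asymptotic converse in the Gaussian case. Earlier ramp-up procedures include the SQR framework [13] and the posterior risk rule of Zhao, Liu and Deb [14]. We know of no earlier lower bound on the budget for the problem posed in [6].

Several bandit models are related. Conservative bandits [12] minimize regret while staying near a baseline at all times. Survival bandits [10] admit matching bounds on the probability of ruin, but there the remaining budget is observed and ruin ends the game. Neither feature holds here, and the main step of our proof rules out recovery from a possible, unseen deficit. Stage counts of iterated-logarithm order are familiar from batched bandits [9]. Our contribution on speed is the additive constant, together with a lower bound for all designs that satisfy the Bayesian ruin constraint.

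Some of our tools are classical. Gaussian mixture likelihood ratios are standard in sequential analysis [11]. Cube-root corrections for a Gaussian process near a curved boundary go back to Daniels [2] and Barbour [1], and the constant $\gamma$ was evaluated in [3, 5]. Appendix C adapts this idea to our barrier. The escape rate in Section 3.3 is the Green's function of polynomial dynamics [7].

**Notation.** $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $x^+=\max(x,0)$. We put $z=\Phi^{-1}(1-\delta)$, so that $z^2\sim2\log(1/\delta)$ and $\delta\le e^{-z^2/2}$. We also put $\ell=\sqrt{\log z}$ and $J=\lfloor z^3\rfloor$. All limits are as $\delta\to0$, and all estimates are for sufficiently small $\delta$. Positive constants $c,C$ may change between lines. They never depend on $\delta$, the population size or the design.

## 2 Reaching max power under a ruin constraint

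Each stage brings $2N$ new units. At stage $t$ a random set $\mathcal T_t$ of $m_t\in\{0,\dots,N\}$ units is treated, and the others are controls. Unit $i$ has potential outcomes $Y_{i,t}(0)$ and $Y_{i,t}(1)$, of which only the assigned one is seen. Write $M_t=m_1+\dots+m_t$.

**Definition 2.1 (Gaussian model [6]).** The means $\mu(w)\sim \mathcal N(\nu_w,\tau_w^2)$, $w=0,1$, are independent. Given the means, all outcomes $Y_{i,t}(w)\sim \mathcal N(\mu(w),\sigma_w^2)$ are independent. The constants $\nu_w$, $\tau_w>0$ and $\sigma_w>0$ are known.

Let $\mathbb P$ be the joint law, including the prior. Put $\Theta=\mu(1)-\mu(0)$ and $\kappa=\sigma_0/\sigma_1$, and let $\mathbb P_\theta$ be the law given $\Theta=\theta$.

**Definition 2.2 (Ruin constraint [6]).** A design chooses each $m_t$, and a $\mathbb P$-almost surely finite last stage $T$, from past observations and an independent random seed. Its cost is
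$$R=\sum_{t\le T}\sum_{i\in\mathcal T_t}\big(Y_{i,t}(1)-Y_{i,t}(0)\big).$$
It is risk-of-ruin-constrained (RRC) with budget $b>0$ if $\mathbb P(R\le -b)\le\delta$.

Our $b$ is $-B$ in [6].

**Definition 2.3 (Launch).** The launch stage is $L=\min\{t\le T:m_t=N\}$, with $\min\emptyset=\infty$. The launch probability at $\theta$ is $\mathbb P_\theta(L<\infty)$.

The **LMB rule** is Algorithm 1 of [6] with horizon $T_0$, no budget rationing, and equal stage tolerances $\Delta=1-(1-\delta)^{1/T_0}$. Let $q_\delta=\Phi^{-1}(1-\Delta)$. Before stage $t$, let $n=M_{t-1}$, let $S$ be the sum of the observed treated outcomes, and let $\hat\mu_w$ and $V_w$ be the posterior mean and variance of $\mu(w)$. Define
$$g_t(m)=b+S+m\hat\mu_1-(n+m)\hat\mu_0-q_\delta\sqrt{m^2V_1+m\sigma_1^2+(n+m)^2V_0+(n+m)\sigma_0^2}. \tag{1}$$
If $g_t(N)\ge0$, the rule takes $m_t=N$. Otherwise it squares the equation $g_t(m)=0$ to get a quadratic and rounds both roots down. It takes the larger rounded root in $[0,N]$ that satisfies $g_t\ge0$, or $0$ if there is none. By [6, Theorem 3.2], this design is RRC.

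**Standing assumptions.** The parameters of Definition 2.1, an effect $\theta>0$ and an exponent $p>2$ are fixed. As $\delta\to0$,
$$N\ge z^4,\qquad z^2\le T_0\le z^p .$$
The horizon condition applies only to the LMB rule. Competing designs may use any number of stages and may be tuned to $\theta$.

## 3 Lower bounds and their attainment

### 3.1 A barrier for every design

List the treated units in order, and let $X_n$ be the sum of $Y(1)-\mu(0)$ over the first $n$ of them. Extend this random walk independently beyond the end of the experiment, so that its law does not depend on the design. Define
$$G_n=\frac{b+X_n}{\sigma_0\sqrt n},\qquad Z_n=\frac{X_n}{\sigma_1\sqrt n},\qquad \mathcal B(q)=\{\max(G_n,Z_n)\ge q\text{ for all }1\le n\le J\}.$$
The score $G_n$ measures the evidence that the budget is intact, and $Z_n$ measures the evidence that the feature helps. The next theorem is proved in Appendices A and B.

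**Theorem 3.1 (Barrier).** *Under the standing assumptions, suppose $b/z^2$ stays in a fixed compact subset of $(0,\infty)$. There is a constant $C$ such that, with $q_\pm=z\pm C(\log z)/z$:*

*(a) every RRC design satisfies $\mathbb P_\theta\big(\{L<\infty\}\setminus\mathcal B(q_-)\big)\le C/z$;*

*(b) the LMB rule satisfies $\mathbb P_\theta\big(\mathcal B(q_+)\setminus\{L<\infty\}\big)\le C/z$.*

An experimenter has two obvious ways to finish. Stopping at once is safe when $G_n$ is large, and treating very many more units is safe when $Z_n$ is large. Part (a) says that no adaptive continuation does appreciably better than the better of the two. It applies to every count $n\le J$, including counts in the middle of a stage.

### 3.2 The minimum budget

Let $W$ be a two-sided standard Brownian motion. Put $\gamma_\kappa=\mathbb E\sup_{t\in I}\{W(t)-t^2/2\}$, where $I$ is as follows. The numerical values are from [5].

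| | $\kappa<2$ | $\kappa=2$ | $\kappa>2$ |
|---|---|---|---|
| $I$ | $\mathbb R$ | $(-\infty,0]$ | $\{0\}$ |
| $\gamma_\kappa$ | $0.99619\ldots$ | $0.69552\ldots$ | $0$ |

Define the standardized budget
$$h(b,z)=\begin{cases}\big(2\sqrt{b\theta}-\sigma_0z\big)/\sigma_1,&\kappa\le2,\\[3pt] \dfrac{b\theta}{\sigma_1(\sigma_0-\sigma_1)z}-z,&\kappa>2.\end{cases}$$
The next two results are proved in Appendix C.

**Theorem 3.2 (Best launch probability).** *Under the standing assumptions, suppose $h(b,z)$ stays bounded. Then the supremum of $\mathbb P_\theta(L<\infty)$ over all RRC designs is*
$$\Phi\Big(h(b,z)-\gamma_\kappa\Big(\frac4{\kappa z}\Big)^{1/3}\Big)+o(z^{-1/3}). \tag{2}$$
*The launch probability of the LMB rule also has the expansion (2).*

**Corollary 3.3 (Minimum budget).** *Under the standing assumptions, fix $\beta\in(0,1)$ and put $z_\beta=\Phi^{-1}(1-\beta)$. The infimum of the budgets at which some RRC design has launch probability at least $1-\beta$ is*
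$$b^\star=\begin{cases}\dfrac1{4\theta}\Big(\sigma_0z+\sigma_1z_\beta+\gamma_\kappa\Big(\dfrac{4\sigma_1^4}{\sigma_0z}\Big)^{1/3}+o(z^{-1/3})\Big)^2,&\sigma_0\le2\sigma_1,\\[10pt]\dfrac{\sigma_1(\sigma_0-\sigma_1)}{\theta}\,z\,\big(z+z_\beta+o(z^{-1/3})\big),&\sigma_0>2\sigma_1.\end{cases} \tag{3}$$
*The LMB rule reaches launch probability $1-\beta$ at a budget with the same expansion.*

Formula (3) plays the role that a sample size formula plays for a single A/B test. The LMB rule takes neither $\theta$ nor $\beta$ as input, yet it matches designs tuned to both.

The two cases have a geometric meaning. The mean path $\theta n$ must stay above the lower of the curves $\sigma_0z\sqrt n-b$ and $\sigma_1z\sqrt n$. For $\kappa<2$, the critical path is tangent to the first curve, and fluctuations near the tangency produce the cube-root term. For $\kappa>2$, it passes through the corner where the curves meet, and that term disappears.

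The order $z^2$ in (3) is caused by the missing counterfactuals, as the following comparison shows. Its proof is in Appendix E.

**Proposition 3.4 (Observed costs).** *Under the standing assumptions, suppose both potential outcomes of each treated unit are revealed after its stage. Then, for some constant $C$, there is an RRC design with budget $Cz$ whose launch probability tends to one.*

### 3.3 The minimum number of stages

Now let $b=\lambda\sigma_1^2z^2/\theta$ with $\lambda$ fixed. By (3), the critical value of $\lambda$ is
$$\lambda_\star=\max_{0<r\le1}(\kappa r-r^2)=\begin{cases}\kappa^2/4,&\kappa\le2,\\ \kappa-1,&\kappa>2.\end{cases}$$
For $\lambda>\lambda_\star$, define
$$\psi_\lambda(s)=(1+\lambda s)^2-(\kappa^2-1)s,\qquad \Gamma(\lambda)=\lim_{k\to\infty}2^{-k}\log\psi_\lambda^{\circ k}(0),$$
where $\psi^{\circ k}$ is the $k$-th iterate. Appendix D shows that the limit exists and is positive, and proves the following.

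**Theorem 3.5 (Speed).** *Under the standing assumptions, fix $\lambda>\lambda_\star$ and $\eta>0$, and put*
$$K_\delta=1+\log_2\frac{\log z}{\Gamma(\lambda)} .$$
*Then $\mathbb P_\theta(L<K_\delta-\eta)\to0$, uniformly over RRC designs. The LMB rule satisfies $\mathbb P_\theta(L\le\lceil K_\delta+\eta\rceil)\to1$.*

So, with probability tending to one, a competing design saves at most one stage. It saves none if $K_\delta$ stays away from the integers.

The substitution $x=\lambda^2s+\lambda-(\kappa^2-1)/2$ turns $\psi_\lambda$ into
$$x\mapsto x^2+\tfrac14+\kappa^2(\lambda-\kappa^2/4).$$
For equal variances this is $x^2+\lambda$, and the critical budget $\lambda_\star=1/4$ is the cusp of the Mandelbrot set.

## 4 Numerical illustration and scope

**Size of the terms.** The table evaluates truncations of (3) for $\beta=0.2$. It uses $\theta=1$ and $\sigma_0^2=\sigma_1^2=10$, as in the positive-effect scenario of [6].

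| $\delta$ | one term | two terms | three terms |
|---|---|---|---|
| $10^{-2}$ | 14 | 25 | 48 |
| $10^{-6}$ | 56 | 78 | 107 |

The cube-root term decays slowly and is substantial in both rows. These numbers are values of the formula, not simulations, and our theorems do not bound the remainder at a given $\delta$.

**Scope.** The results concern a fixed, stationary effect and known variances. They make no claim of optimality for small populations, for effects that shrink with $\delta$, or for non-Gaussian outcomes.

## A Ruin cannot be gambled away

In Appendices A–D we rescale outcomes so that $\sigma_1=1$ and $\sigma_0=\kappa$, and we have $b\asymp z^2$.

Since units are exchangeable, we may generate the experiment from three independent sequences of standard normal noise. The first drives the observed control outcomes, the second the observed treated outcomes, and the third the counterfactual outcomes of treated units. Let $\mathcal G_n$ be generated by $\mu(0)$, the seed, the entire control sequence and $X_1,\dots,X_n$.

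From $\mathcal G_n$ one can run the design until it requests its $(n+1)$-th treated unit. Hence the total number $M$ of treated units is a $(\mathcal G_n)$-stopping time. The design never uses the third sequence, so
$$\mathbb P(R\le-b\mid\Theta,\mathcal G_\infty)=\bar\Phi(G_M)\quad\text{on }\{M\ge1\}. \tag{4}$$
Define the martingale $\Pi_n=\mathbb P(R\le-b\mid\mathcal G_n)$.

Write $\tau=\tau_1$ and $\theta_0=\nu_1-\mu(0)$. Given $\mathcal G_n$, the effect $\Theta$ is normal with variance and mean
$$v_n=(n+\tau^{-2})^{-1},\qquad\hat\theta_n=v_n(X_n+\theta_0\tau^{-2}).$$
Let $\mathbb Q_\vartheta$ agree with $\mathbb P$ on $\mathcal G_0$ and make $X$ an independent walk with $\mathcal N(\vartheta,1)$ steps. Integrating $e^{\vartheta X_n-n\vartheta^2/2}$ against $\mathcal N(\theta_0,\tau^2)$ gives, for $n\ge1$,
$$\Lambda_n:=\frac{d\mathbb P}{d\mathbb Q_0}\Big|_{\mathcal G_n}=(1+n\tau^2)^{-1/2}\exp\Big(\frac{Z_n^2}2-\frac{(X_n/n-\theta_0)^2}{2(\tau^2+1/n)}\Big). \tag{5}$$
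The laws $\mathbb P_\theta$ and $\mathbb Q_\theta$ differ only in the distribution of $\mu(0)$. Their density ratio is proportional to $e^{-(\theta-\theta_0)^2/(2\tau^2)}$, so $\mathbb P_\theta\le C\mathbb Q_\theta$. All these laws are equivalent on each $\mathcal G_n$.

We use the bound $\bar\Phi(x)\ge c\,e^{-(x^+)^2/2}/(1+x^+)$ and two facts about a Gaussian walk $(S_k)$ with unit step variance and $S_0=0$.

* **(W1)** With zero drift, $\mathbb P(S_1,\dots,S_k\ge0)=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. This is Sparre Andersen's theorem [4].
* **(W2)** With drift at most $-\epsilon<0$, $\mathbb P(\sup_kS_k=0)\ge\epsilon^2/(1+\epsilon^2)$.

For (W2) it suffices to take drift $-\epsilon$. The supremum $S^*$ has finite mean because $e^{2\epsilon S_k}$ is a martingale. It satisfies Lindley's identity [8], $S^*=(S_1+S')^+$, where $S'\ge0$ has the law of $S^*$. Taking means shows that the negative part of $S_1+S'$ has mean $\epsilon$. This negative part is at most $|S_1|\mathbf 1\{S^*=0\}$, so Cauchy–Schwarz gives (W2).

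**Lemma A.1.** *Fix $A>0$. For every design and every $1\le n\le J$, on the event $\{M\ge n,\ |\theta_0|\le A\ell,\ X_n\le A\ell n\}$,*
$$\Pi_n\ge z^{-C}\exp\big(-\tfrac12\max(G_n,Z_n,0)^2\big).$$

*Proof.* Put $\bar n=\lceil z^8\rceil$.

*Step 1: weak evidence of benefit.* Suppose $1\le m\le\bar n$, $M\ge m$, $|\theta_0|\le A\ell$ and $Z_m\le7\ell$. We claim that
$$\Pi_m\ge z^{-C}e^{-(G_m^+)^2/2}. \tag{6}$$
Since $\hat\theta_m/\sqrt{v_m}\le Z_m^++|\theta_0|/\tau\le C\ell$, we have $\mathbb P(\Theta\le-\sqrt{v_m}\mid\mathcal G_m)\ge z^{-C}$. Given such a $\Theta$, by (W2) the walk never again exceeds $X_m$ with probability at least $v_m/(1+v_m)\ge z^{-C}$. In that case $G_M\le G_m^+$, whenever the design stops. Now (4) and $G_m^+\le Cz^2$ give (6).

This proves the lemma when $X_n\le0$.

*Step 2: a tube of paths.* Suppose $x:=X_n>0$. Let
$$f(y)=\frac{y^2}2-\frac{(b+y)^2}{2\kappa^2},\qquad\text{so that}\qquad\frac{Z_m^2-G_m^2}2=\frac{f(X_m)}m .$$
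Let $E$ be the event that, for all $n\le m\le\bar n$,
$$f'(x)(X_m-x)\ge0\quad\text{and}\quad|X_m-x|\le6\ell\sqrt m .$$
By (W1), symmetry and a union bound,
$$\mathbb Q_0(E\mid\mathcal G_n)\ge\frac1{2\sqrt{\bar n}}-2\bar nz^{-18}\ge z^{-5}.$$
Since $f''\ge-\kappa^{-2}$, on $E$ we have, for $n\le m\le\bar n$,
$$\frac{f(X_m)}m\ge\frac{f(x)}m-\frac{18\ell^2}{\kappa^2}\ge\min\Big(0,\frac{f(x)}n\Big)-C\log z. \tag{7}$$
On $E$ we also have $|X_m/m|\le(A+6)\ell$, so (5) gives $\Lambda_m\ge z^{-C}e^{Z_m^2/2}$.

*Step 3: change of measure.* Let $\rho=\min(M,\bar n)$. On $E$,
$$\Pi_\rho\ge z^{-C}e^{-G_\rho^2/2}.$$
If $M\le\bar n$, this follows from (4), because $G_\rho\le z^C$. Otherwise it follows from (6), because $x\le\sqrt{\bar n}$ implies $Z_{\bar n}\le1+6\ell$.

Optional stopping, the bound $\Lambda_n\le e^{Z_n^2/2}$ and (7) now give
$$\Pi_n=\Lambda_n^{-1}\,\mathbb E_{\mathbb Q_0}[\Lambda_\rho\Pi_\rho\mid\mathcal G_n]\ge z^{-C}\exp\Big(-\frac{Z_n^2}2+\min\Big(0,\frac{Z_n^2-G_n^2}2\Big)\Big).$$
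Both $Z_n$ and $G_n$ are positive, so this is the claim. ∎

Let $\Omega$ be the event on which the following hold:

* $|\theta_0|\le A\ell$;
* $|X_n/n-\theta|\le A\ell/\sqrt{\min(n,J)}$ for all $n\ge1$;
* for every $k\ge N$, the mean of the first $k$ control noises is at most $A\ell/\sqrt N$ in absolute value.

For a large fixed $A$, we have $\mathbb P_\theta(\Omega)\ge1-C/z$. This follows from Gaussian tails, a union bound over $n\le J$, and Doob's bound $\mathbb P(\sup_{k\ge j}|S_k/k|\ge x)\le2e^{-jx^2/2}$ for a centered walk.

**Lemma A.2.** *For every RRC design, with $\mathbb P_\theta$-probability at least $1-C/z$, the event $\Omega$ holds and $\Pi_n\le z^C\delta$ for all $0\le n\le J$.*

*Proof.* Let $E_n=\{\Pi_n>z^{C_1}\delta,\ |\theta_0|\le A\ell,\ |X_n|\le2A\ell n\}\in\mathcal G_n$. Since $\mathbb E\Pi_n\le\delta$, Markov's inequality gives $\mathbb P(E_n)\le z^{-C_1}$. On $E_n$ with $n\ge1$, (5) gives
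$$\frac{d\mathbb Q_\theta}{d\mathbb P}\Big|_{\mathcal G_n}=\frac{e^{\theta X_n-n\theta^2/2}}{\Lambda_n}\le\frac{e^{Z_n^2/2}}{\Lambda_n}\le z^{C_2},$$
where $C_2$ does not depend on $C_1$. For $n=0$ the ratio is $1$. Hence $\mathbb P_\theta(E_n)\le Cz^{C_2-C_1}$. Take $C_1=C_2+4$ and sum over $n$. The last two conditions in $E_n$ always hold on $\Omega$, so the lemma follows. ∎

*Proof of Theorem 3.1(a).* A launch implies $M\ge N\ge J$. On the event of Lemma A.2, Lemma A.1 then gives $\max(G_n,Z_n,0)^2\ge z^2-C\log z$ for all $1\le n\le J$. Thus $\mathcal B(q_-)$ holds. ∎

## B Progress of the LMB rule

The rule has the following property:
$$g_t>0\text{ on }[0,x],\ x\le N\quad\Longrightarrow\quad m_t\ge\lfloor x\rfloor. \tag{8}$$
This is clear if $g_t(N)\ge0$. Otherwise the first zero of $g_t$ lies in $(x,N)$. It is a root of the quadratic, which is almost surely nondegenerate, and $g_t\ge0$ at its integer part.

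Since $\delta/T_0\le\Delta\le\delta$ and $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$ for $x\ge0$, we have $z\le q_\delta\le z+p\ell^2/z$. At the first stage, $g_1(m)\ge b-Cz(m+1)$. By (8), $m_1\ge c_1z$ for some $c_1>0$.

Now work on $\Omega$ at a stage $t\ge2$, so that $n=M_{t-1}\ge c_1z$. For $n'=n+m$, put
$$D(n,n')=\frac1n-\frac1{n'}+\frac{\kappa^2}{n'} .$$
Then $nD$ lies between $\min(1,\kappa^2)$ and $\max(1,\kappa^2)$, and $n'^2D=m^2/n+m+\kappa^2n'$.

At least $N\ge z^4$ controls have been seen. Therefore
$$V_0\le\kappa^2z^{-4},\qquad|\hat\mu_0-\mu(0)|\le C\ell z^{-2},\qquad V_1\le1/n,\qquad\hat\mu_1-\mu(0)=\hat\theta_n=X_n/n+O(\ell/n).$$
Substituting in (1),
$$\frac{g_t(m)}{n'}\ge\frac b{n'}+\frac{X_n}n-q_\delta\sqrt{D+\kappa^2z^{-4}}-C\ell\,(n^{-1}+z^{-2}). \tag{9}$$

We draw two consequences. First, for each fixed $\epsilon>0$,
$$n\ge(1+\epsilon)^2z^2/\theta^2\quad\Longrightarrow\quad m_t=N, \tag{10}$$
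because the right side of (9) at $m=N$ is then at least $\theta-\theta/(1+\epsilon)-o(1)$.

Second, suppose $n\le n^\circ:=4z^2/\theta^2$. Then $D\ge cz^{-2}$, and dividing (9) by $\sqrt D$ gives
$$\frac{b/n'+X_n/n}{\sqrt{D(n,n')}}>z+C\Big(\frac{\ell^2}z+\frac\ell{\sqrt n}\Big)\quad\Longrightarrow\quad g_t(m)>0. \tag{11}$$

*Proof of Theorem 3.1(b).* Work on $\Omega\cap\mathcal B(q_+)$, with a sufficiently large constant in $q_+$. Consider a stage $t\ge2$ with $n\le n^\circ$. At least one of $Z_n$ and $G_n$ is at least $q_+$.

If $Z_n\ge q_+$, then $\Omega$ forces $n\ge cz^2$. At $m=N$, the ratio in (11) is at least $Z_n(1-Cz^{-2})$. So the rule launches.

If $G_n\ge q_+$, put $m_0=\lceil8/\theta^2\rceil$. For $0\le m\le m_0$, the ratio in (11) equals
$$\frac{b+X_n+mX_n/n}{\sqrt{\kappa^2n+O(1)}}=G_n\big(1+O(1/n)\big)+O(n^{-1/2}).$$
On $\Omega$ we have $X_n>0$. So there is $c_2>0$ such that $G_n\ge2z$ when $n\le c_2z^2$, and then (11) applies. When $n>c_2z^2$, the ratio is at least $q_+-C/z$, and (11) applies again. By (8), $m_t\ge m_0$.

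Thus each such stage treats at least $m_0$ units. After at most $z^2/2+1$ of them, we have $n>n^\circ$ and (10) applies. Hence $L\le z^2/2+3\le T_0$. ∎

## C The probability of clearing the barrier

**Lemma C.1.** *If $h(b,z)$ is bounded and $q=z+O(\ell^2/z)$, then $\mathbb P_\theta(\mathcal B(q))$ has the expansion (2).*

*Proof.* Put $h_*=h(b,q)$, so that $h_*=h(b,z)+o(z^{-1/3})$. Let $U_n=(X_n-\theta n)/\sqrt n$. The event $\mathcal B(q)$ says that $U_n\ge-H(n)$ for $1\le n\le J$, where $H=\max(H_1,H_2)$ and
$$H_1(n)=b/\sqrt n+\theta\sqrt n-\kappa q,\qquad H_2(n)=\theta\sqrt n-q .$$

*Step 1: an exact formula.* Let $n_*=b/\theta$ if $\kappa\le2$, and $n_*=b^2/((\kappa-1)q)^2$ if $\kappa>2$. In both cases $n_*\asymp z^2$. Use the coordinates
$$u=\log(n/n_*),\qquad y=e^{|u|/2}-1,\qquad r=\operatorname{sgn}(u)(e^{|u|}-1),$$
so that $|r|=y(2+y)$.

Embed $X_n-\theta n$ in a Brownian motion, which defines $U_n$ for real $n>0$. Independent increments for $n>n_*$ and time inversion for $n<n_*$ give
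$$(1+y)U_n=U_{n_*}+W_0(r).$$
Here $W_0$ is a two-sided Brownian motion independent of $U_{n_*}\sim \mathcal N(0,1)$. Put
$$d=(1+y)H-h_*,\qquad\epsilon=\Big(\frac4{\kappa z}\Big)^{2/3},\qquad t=r/\epsilon,\qquad d_z(t)=d/\sqrt\epsilon .$$
Brownian scaling and symmetry give
$$\mathbb P_\theta(\mathcal B(q))=\mathbb E\,\Phi(h_*-\sqrt\epsilon\,\Xi_z),\qquad\Xi_z=\max_t\{W(t)-d_z(t)\}. \tag{12}$$
The maximum is over the grid corresponding to $n=1,\dots,J$. This grid eventually spans every compact interval, with mesh $O(z^{-4/3})$ there.

*Step 2: the drift.* For $\kappa\le2$, put $a=2\sqrt{b\theta}=\kappa q+h_*$. Then $H_1=h_*+a(\cosh(u/2)-1)$, so
$$d\ge h_*y+ay^2/2,\quad\text{with equality where }H=H_1. \tag{13}$$
After division by $\sqrt\epsilon$, the right side tends to $t^2/2$, uniformly for bounded $t$. The right side of (13) is also at least $ay^2/4-h_*^2/a$, and $y^2\ge c\min(r^2,|r|)$. Hence, uniformly in $t$,
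$$d_z(t)\ge c\min(t^2,|t|)-o(1). \tag{14}$$

* If $\kappa<2$, then $H_2=(\kappa/2-1)z+O(z^{1/3})$ for bounded $t$, while $H_1\ge h_*$. So $H=H_1$ there.
* If $\kappa=2$, then $H_2=h_*/2+(a/2)(e^{u/2}-1)$. On compact subsets of $\{t<0\}$ this tends to $-\infty$, so $H=H_1$ there. For $t>0$ it gives $d\ge czr-C$, so $d_z\to\infty$ uniformly on compact subsets of $\{t>0\}$.
* If $\kappa>2$, then $H_1(n_*)=H_2(n_*)=h_*$. For $u\ge0$ we have $H_2-h_*=(q+h_*)y$. For $u\le0$ we have $H_1-h_*\ge((\kappa-2)q-h_*)y$. Thus $d\ge czy(1+y)$, and $d_z(t)\ge cz^{2/3}|t|$. In particular (14) holds. At the grid point $n=\lceil n_*\rceil$ we have $t\to0$ and $d=O(1/z)$, so $d_z\to0$.

*Step 3: the limit.* Use the same $W$ for all $z$. By (14) and $W(t)/t\to0$, large values of $|t|$ do not affect the maximum. Step 2 and the continuity of $W$ then give, almost surely,
$$\Xi_z\to\sup_{t\in I}\{W(t)-t^2/2\}.$$
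In each case there is a grid point with $|t|\le2$ and $d_z(t)\le C$. Therefore
$$-C-\sup_{|t|\le2}|W(t)|\ \le\ \Xi_z\ \le\ 1+\sup_t\{W(t)-c\min(t^2,|t|)\}.$$
Both bounds are square integrable, so $\mathbb E\Xi_z\to\gamma_\kappa$ and $\mathbb E\Xi_z^2=O(1)$. A first-order Taylor expansion of (12) gives $\Phi(h_*-\gamma_\kappa\sqrt\epsilon)+o(\sqrt\epsilon)$, which is (2). ∎

*Proof of Theorem 3.2.* Boundedness of $h(b,z)$ implies $b\asymp z^2$. By Theorem 3.1, every RRC design has launch probability at most $\mathbb P_\theta(\mathcal B(q_-))+C/z$. The LMB rule is RRC and has launch probability at least $\mathbb P_\theta(\mathcal B(q_+))-C/z$. Apply Lemma C.1 to both bounds. ∎

*Proof of Corollary 3.3.* Fix $\alpha>0$ and define $b_\pm$ by
$$h(b_\pm,z)=z_\beta+\gamma_\kappa(4/(\kappa z))^{1/3}\pm\alpha z^{-1/3}.$$
By Theorem 3.2, for small $\delta$ the LMB rule reaches $1-\beta$ at $b_+$, and no RRC design does so at $b_-$. A design that is RRC for a smaller budget is also RRC for $b_-$. Thus $b_-\le b^\star\le b_+$. Solving for $b_\pm$ and letting $\alpha\to0$ sufficiently slowly proves both claims. ∎

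## D Counting stages

**Lemma D.1.** *For $\lambda>\lambda_\star$, the map $\psi_\lambda$ is increasing on $[1,\infty)$, and $\psi_\lambda(s)\ge(1+c)s$ there. The function $\Gamma$ is well defined, positive and continuous on $(\lambda_\star,\infty)$. Moreover, $\log\psi_\lambda^{\circ k}(0)=2^k\Gamma(\lambda)+O(1)$ for $k\ge1$.*

*Proof.* By the definition of $\lambda_\star$ with $r=s^{-1/2}$,
$$\psi_\lambda(s)-s=(1+\lambda s)^2-\kappa^2s>0\qquad(s\ge1).$$
Since $\psi_\lambda(s)/s\to\infty$, this ratio is at least $1+c$ on $[1,\infty)$.

The map is convex, and $\psi_\lambda'(1)=2\lambda(1+\lambda)+1-\kappa^2$. This is positive if $\kappa\le1$. If $\kappa>1$, it exceeds $(\kappa-1)^2$, because $\lambda>\kappa-1$.

Finally, $\psi_\lambda(0)=1$, and $|\log\psi_\lambda(s)-2\log s|\le C$ on $[1,\infty)$, locally uniformly in $\lambda$. Telescoping gives locally uniform convergence to $\Gamma$ and the stated error. The iterates diverge, so $\Gamma>0$. ∎

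*Proof of Theorem 3.5.* Fix a small $\epsilon>0$, and let $q$ be $(1+\epsilon)z$ or $(1-\epsilon)z$. Then $\lambda'=b\theta/q^2$ is a constant, and $\lambda'>\lambda_\star$. For $k\ge1$, put
$$s_k=\psi_{\lambda'}^{\circ k}(0),\qquad n_k=\frac{q^2}{\theta^2s_k}.$$
Thus $n_1=q^2/\theta^2$ and $n_k\ge(1+c)n_{k+1}$. If $s=q^2/(\theta^2n)$ and $s'=q^2/(\theta^2n')$, direct substitution gives
$$(\theta+b/n')^2-q^2D(n,n')=\theta^2\big(\psi_{\lambda'}(s')-s\big). \tag{15}$$

*Upper bound.* Take $q=(1+\epsilon)z$ and work on $\Omega$. Suppose a stage $t\ge2$ starts with $n_{k+1}\le n<n_k$. For $n'\in[n,n_k]$, monotonicity gives $\psi_{\lambda'}(s')\ge s_{k+1}\ge s$. By (15),
$$(\theta+b/n')/\sqrt{D(n,n')}\ge q .$$
Extending the range of $n'$ to $n_k+1$ changes this ratio by a factor $1+O(1/n)$. Replacing $\theta$ by $X_n/n$ changes it by $O(\ell)$. Hence (11) and (8) give $M_t\ge n_k$.

Let $k^+$ be the least $k$ with $n_k\le c_1z$. Then $M_1\ge n_{k^+}$, so $M_{k^+}\ge n_1$, and (10) gives $L\le k^++1$. By Lemma D.1,
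$$L\le\Big\lceil1+\log_2\frac{\log z+C}{\Gamma(\lambda')}\Big\rceil .$$
For small $\epsilon$, continuity of $\Gamma$ makes this at most $\lceil K_\delta+\eta\rceil$.

*Lower bound.* Take $q=(1-\epsilon)z$, and let $k^-$ be the largest $k$ with $n_k\ge z\ell$. For integers $0\le n<n'\le J$, let $F(n,n')$ be the event that some stage has $M_{t-1}\le n$ and $M_t\ge n'$. This event belongs to $\mathcal G_n$ and implies $M\ge n'$.

Apply Lemma A.1 at $n'$ and condition on $\mathcal G_n$. For any deterministic $x\le\theta n'$, on $F(n,n')\cap\Omega$,
$$\Pi_n\ge z^{-C}\,\mathbb P(X_{n'}\le x\mid\mathcal G_n)\,\exp\Big(-\frac{\max\{(b+x)/\kappa,\ x,\ 0\}^2}{2n'}\Big). \tag{16}$$
With $m=n'-n$, the conditional law of $X_{n'}/n'$ is normal with mean $(X_n+m\hat\theta_n)/n'$ and variance $(m+m^2v_n)/n'^2$. On $\Omega$, uniformly for $z\le n\le J$, these are
$$\theta+O(\ell/\sqrt n)\qquad\text{and}\qquad(1+o(1))(1/n-1/n'). \tag{17}$$
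We show that the right side of (16) is at least $e^{-q^2/2-o(z^2)}$ in three cases.

(i) Let $n=0$, $n'=\lceil z\ell\rceil$ and $x=-b$. The exponential factor is $1$. Since $x/n'=O(z/\ell)$ and the conditional variance is at least $\tau^2$, the probability factor is $e^{-o(z^2)}$.

(ii) Let $n=\lfloor n_{k+1}\rfloor$ and $n'=\lceil n_k\rceil$, with $1\le k<k^-$. Put
$$\omega=\frac{\theta+b/n'}{D(n,n')},\qquad x=\kappa^2\omega-b .$$
Then $\theta-x/n'=\omega(1/n-1/n')>0$ and $(b+x)/\kappa=\kappa\omega$. By (15), uniformly in $k$,
$$\omega^2D=(1+o(1))q^2,\qquad\omega=(1+o(1))\frac b{\lambda'(1+\lambda's_k)} .$$
We have $\lambda'(1+\lambda's_k)\ge\lambda'(1+\lambda')>\kappa(\kappa-1)$. Hence $\kappa(\kappa-1)\omega\le b$, that is, $x\le\kappa\omega$. So the maximum in (16) equals $\kappa\omega$. Since $1/n-1/n'\ge c/n$, (17) bounds the negative logarithm of the right side of (16) by
$$\frac{\omega^2}2\Big(\frac1n-\frac1{n'}\Big)+\frac{\kappa^2\omega^2}{2n'}+o(z^2)=\frac{q^2}2+o(z^2).$$

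(iii) Let $n=\lfloor n_1\rfloor$, $n'=J$ and $x=0$. The exponential factor is $e^{-O(z)}$. By (17), the probability factor is $e^{-q^2/2+o(z^2)}$.

For small $\delta$, we have $e^{-q^2/2-o(z^2)}>z^C\delta$. So, on the event of Lemma A.2, none of these events $F(n,n')$ occurs. Case (i) gives $M_1\le n_{k^-}$. Repeated use of (ii) gives $M_{k^-}\le n_1$. Case (iii) then gives $M_{k^-+1}<J\le N$. Therefore $L\ge k^-+2$.

Finally, $n_{k^-+1}<z\ell$ implies $\log s_{k^-+1}\ge(1-o(1))\log z$. By Lemma D.1,
$$L\ge1+\log_2\frac{\log z}{\Gamma(\lambda')}-o(1).$$
For small $\epsilon$, this is at least $K_\delta-\eta$. ∎

## E Observed costs

*Proof of Proposition 3.4.* Treat one unit per stage for at most $J$ stages. Let $S_n$ be the observed cost of the first $n$ treated units, and stop as soon as $S_n\le-b/2$. If this never happens, let $r$ denote the cost of one further stage of size $N$. Run that stage if $\mathbb P(r\le0\mid S_1,\dots,S_J)\le\delta/2$, and then stop in either case.

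Ruin requires either a step of $S$ that is at most $-b/2$, or a final stage with $r\le0$. Under $\mathbb P$, each step is Gaussian with a fixed mean and variance. For $b=Cz$ with $C$ large, a union bound over $J$ steps makes the probability of the first event at most $\delta/2$. The second has probability at most $\delta/2$ by construction. So the design is RRC.

Under $\mathbb P_\theta$, the martingale $\exp(-2\theta S_n/(\sigma_0^2+\sigma_1^2))$ shows that early stopping has probability at most $e^{-\theta b/(\sigma_0^2+\sigma_1^2)}\to0$. Given $S_1,\dots,S_J$, the predictive mean of $r/N$ tends to $\theta$ in $\mathbb P_\theta$-probability, and its predictive variance is $O(1/J)$. Since $\sqrt J/z\to\infty$, the final stage is run with probability tending to one. ∎
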